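# Routing With Quantized Queue Signals and Unknown Rates—Exact Limits for Finite-State Dispatchers

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study utility-maximizing routing in a bipartite network of dispatchers and queued servers, with bounded i.i.d. arrivals and services of unknown rates and with server utilities in $(0,1]$. In the Generalized Priority-$K$ policy of Fu and Modiano, each server reveals one bit about its queue, and each dispatcher applies a fixed rule to its neighbors' bits. The regret is logarithmic on non-degenerate networks with nested neighborhoods. We determine how far this design extends to general networks. Let each server show one of $q\ge2$ symbols per slot. Let a dispatcher of degree $d$ route by a rate-independent table indexed by its neighbors' symbols and by one of $S(d)$ memory states. First, we find the exact memory requirement. With $d-1$ states, the regret is linear on some network, for every $q$, even if the utilities are known. With $d$ states, one-bit signals and a common clock, the regret is $O(\log T\log\log T)$ on every non-degenerate network, even if the utilities are unknown. Second, we find the exact cost of small memory. For fixed tables with $d^{o(1)}$ states, and servers that share randomness, the best long-run regret per job in the worst case over networks is $1/V(q-1)$, where $V$ is the renewal function of the uniform distribution. This is $1/e$ for two symbols and $1/(e^2-e)$ for three. Finally, with one-bit signals and $o(d)$ states, even time-varying, jointly randomized tables lose at least $1/5$ per job in the worst case.

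***Index Terms*—** Queueing analysis, distributed routing, regret lower bounds.

## I. Introduction

A dispatcher in a large server farm seldom sees the whole system. It receives coarse congestion signals from the servers it can reach, and must commit each job to one of them. When several dispatchers share servers, the right choice also depends on traffic that the dispatcher never observes.

Fu and Modiano [1] studied this problem when each completed job earns an unknown, server-dependent utility. In their Generalized Priority-$K$ policy, each dispatcher uses its best neighbor among those holding at most $K$ jobs. They obtain $O(\log T)$ regret when the utility ordering is known, and $O(\log^3T)$ regret when it must be learned. Both bounds assume that the server neighborhoods are nested according to utility or disjoint (their Condition 1), and that the rates are non-degenerate (their Condition 2). They suggest that local decision making may be an obstacle when these conditions fail [1, Sec. VI-C].

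In this paper, we show that on non-degenerate networks the obstacle is the combination of coarse signals and limited dispatcher memory. We allow $q$ symbols per server and $S(d)$ states at a dispatcher of degree $d$. The routing tables may use the graph and the utilities, but not the rates. Our lower bounds hold even if a coordinator who knows all parameters and the entire past chooses the signals and the states.

The closest lower bound that we know is due to Gamarnik, Tsitsiklis and Zubeldia [2]. For one dispatcher and $n$ servers of unknown speeds, they show that $o(\log n)$ bits of memory preclude maximal stability, under a symmetry assumption and a limit on the message rate. They also show that storing one server's identity suffices. In our setting every neighbor signals in every slot, no symmetry is assumed, and the difficulty comes from overlapping neighborhoods. We obtain the exact number of states needed and the exact loss when memory is small. Xu and Zhong [3] study the role of memory when queue information crosses a noisy channel. Van Kempen *et al.* [4] obtain polylogarithmic regret in bipartite queues with unknown payoffs, using a central controller.

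A dispatcher in our model resembles an auctioneer who receives $q$-valued bids. Blumrosen, Nisan and Segal [5] show that such auctions lose $O(1/q^2)$ when values are independent with known distributions. Here the values are dual prices set by unknown rates, and the worst-case loss for fixed tables with small memory is of order $1/q$.

The following table lists our results. The loss is the long-run regret per job, in the worst case over non-degenerate networks of all sizes.

| States $S(d)$ | Tables | Best possible loss | Theorems |
|---|---|---|---|
| $d$ | fixed | $0$, already for $q=2$ | 4 |
| at most $d-1$ for some $d$ | arbitrary | positive | 1 |
| $o(d)$ | arbitrary | at least $1/(4q\ln 2q)$; at least $1/5$ for $q=2$ | 5 |
| $d^{o(1)}$ | fixed | exactly $1/V(q-1)$ | 2, 3 |

Generalized Priority-$K$ has loss at least $1/2$. Thus better one-bit signals can reduce its loss to $1/e$, and no further while the dispatchers keep fixed memoryless rules. If each dispatcher also remembers the last server it used, Condition 1 can be removed and the $O(\log^3T)$ bound improves to $O(\log T\log\log T)$.

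Section II gives the model, and Section III the preliminary results. Section IV proves the main lower bounds, and Section V gives matching policies. Section VI treats time-varying tables, and Section VII concludes.

## II. Model and Problem Formulation

### A. System Model

We use the bipartite model of [1]. There are dispatchers $u_1,\dots,u_N$ and servers $s_1,\dots,s_M$, with no isolated nodes. Dispatcher $u_n$ has neighbor set $\mathcal S_n$ and degree $d_n=|\mathcal S_n|$.

The arrivals $a_n(t)$ and offered services $c_m(t)$, for $t=0,\dots,T-1$, are mutually independent i.i.d. sequences of integers in $[1,C]$. Their means are $\lambda_n$ and $\mu_m$, and $\Lambda=\sum_n\lambda_n$. Dispatcher $u_n$ immediately routes all its arrivals, sending $a_{mn}(t)$ of them to $s_m$. With $A_m(t)=\sum_na_{mn}(t)$ and $Q_m(0)=0$, the completions and queues satisfy

$$\tilde c_m(t)=\min\{Q_m(t)+A_m(t),\,c_m(t)\},\qquad Q_m(t+1)=Q_m(t)+A_m(t)-\tilde c_m(t).$$

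The utilities $v_m\in(0,1]$ are distinct. A completion at $s_m$ earns $v_m$ and reveals $v_m+\xi$. The noises $\xi$ are independent and satisfy $\mathbb Ee^{x\xi}\le e^{x^2/2}$ for all $x$.

The associated static problem is

$$\mathcal P:\quad \max_{x\ge0}\ \sum_n\sum_{m\in\mathcal S_n}v_mx_{mn}\quad\text{s.t.}\quad\sum_{m\in\mathcal S_n}x_{mn}=\lambda_n,\quad\sum_{n:\,m\in\mathcal S_n}x_{mn}\le\mu_m.$$

An instance is *non-degenerate* if $\mathcal P$ has an optimal solution $x^*$ in which every saturated server is joined to an unsaturated server by a path of edges with $x^*_{mn}>0$. This is Condition 2 of [1]. It holds whenever $\mathcal P$ is feasible and the rates are linearly independent over $\mathbb Q$. Indeed, a component with only saturated servers would equate a sum of arrival rates to a sum of service rates.

### B. Problem Formulation

Let $U_T(\pi)=\mathbb E\sum_{t,m}v_m\tilde c_m(t)$. Let $U_T^*$ be its supremum over all policies, including centralized policies that know the instance. The regret is $R_T(\pi)=U_T^*-U_T(\pi)$. Constants in regret bounds may depend on the instance.

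*Definition 1:* Let $q\ge2$ and $S:\mathbb N\to\mathbb N$. A *$(q,S)$-policy* operates as follows in slot $t$.

1. Before the arrivals, a signal vector $\sigma(t)\in\{0,\dots,q-1\}^M$ is chosen.
2. Each dispatcher $u_n$ takes a state $z_n(t)\in\{1,\dots,S(d_n)\}$.
3. Given everything so far, including the arrivals, each job at $u_n$ goes to $s_m$ with probability $\varphi_{n,t}(m\mid z_n(t),\sigma_{\mathcal S_n}(t))$. Different jobs may be correlated.

The *tables* $\varphi_{n,t}$ may depend on the graph, the utilities, $T$, $t$ and a shared random seed, and on nothing else. The signals and states may depend arbitrarily on the instance, the seed and the past. The states may also depend on the current signals and arrivals. The policy has *fixed tables* if the tables depend on neither $t$ nor the seed.

A policy is specified for every graph and horizon. Its *loss* is

$$\rho(\pi)=\sup_{\text{non-degenerate instances}}\ \limsup_{T\to\infty}\frac{R_T(\pi)}{\Lambda T}.$$

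The freedom in choosing signals and states only strengthens the lower bounds. The policies we construct use local information and know neither the rates nor the utilities.

### C. Suboptimality of Generalized Priority-K

Generalized Priority-$K$ is a $(2,1)$-policy with fixed tables and signals $\mathbb 1\{Q_m(t)\le K\}$. The next proposition is proved in Appendix A.

*Proposition 1:* For every choice of $K=K(T)\ge0$, Generalized Priority-$K$ has loss at least $1/2$.

In the example, a flexible dispatcher fills servers on which other dispatchers depend, although it has a private server that is almost as good. The rest of the paper asks whether other signals and tables can prevent this.

## III. Preliminary Results

We first relate regret to the problem of selecting a neighbor of largest weight. For $w\in\mathbb R^M$, define

$$\bar w_n=\max_{m\in\mathcal S_n}w_m,\qquad G(w)=\sum_n\lambda_n\bar w_n+\sum_m\mu_m(v_m-w_m).$$

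Minimizing $G$ over $w\le v$ is the linear programming dual of $\mathcal P$.

*Proposition 2:* For every policy and every $0\le w\le v$,

$$TG(w)-U_T(\pi)=\mathbb E\Big[\sum_{t,n,m}a_{mn}(t)(\bar w_n-w_m)+\sum_{t,m}(v_m-w_m)(c_m(t)-\tilde c_m(t))+\sum_mw_mQ_m(T)\Big].\tag{1}$$

In particular, $U_T^*\le TG(w)$. Also, $U_T^*\ge T\sum_{m,n}v_mx_{mn}-O(\sqrt T)$ for every feasible $x$.

*Proof:* Write $v_m=(v_m-w_m)+w_m$ and use $\sum_t\tilde c_m(t)=\sum_tA_m(t)-Q_m(T)$. This gives (1), whose terms are all nonnegative.

For the last claim, route independently with probabilities $x_{mn}/\lambda_n$. Each queue is then a reflected random walk with bounded steps and nonpositive drift. Doob's inequality gives $\mathbb EQ_m(T)=O(\sqrt T)$. □

Let $\varphi=(\varphi_n)$ be tables for one slot, and let $w\in[0,1]^M$. The *shortfall* of $u_n$ under signals $\sigma$ is

$$X_n(\varphi,w,\sigma)=\bar w_n-\max_z\sum_m\varphi_n(m\mid z,\sigma_{\mathcal S_n})\,w_m\in[0,1].$$

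For a traffic profile $\ell\in\mathbb R_+^N$, put $|\ell|=\sum_n\ell_n$ and

$$\Delta(\varphi,w,\ell)=\min_\sigma\sum_n\ell_nX_n(\varphi,w,\sigma).$$

*Proposition 3:* Fix a graph, utilities with minimum $v_{\min}$, a finite family $\mathcal F$ of pairs $(w,\ell)$, and $\gamma,\epsilon>0$. Let $\pi$ be a $(q,S)$-policy. Suppose that one of the following holds.

- (a) Some distribution on $\mathcal F$ satisfies $\mathbb E|\ell|=1$ and $\mathbb E\Delta(\varphi,w,\ell)\ge\gamma$ for every $\varphi$.
- (b) The policy has fixed tables, and for every $\varphi$ some pair in $\mathcal F$ satisfies $|\ell|=1$ and $\Delta(\varphi,w,\ell)\ge\gamma$.

Then some non-degenerate instance with this graph and these utilities satisfies
$$\limsup_{T\to\infty}\frac{R_T(\pi)}{\Lambda T}\ge v_{\min}\gamma-\epsilon.$$

*Proof:* We build one instance for each pair with $\ell\ne0$. Put $H=2(M+N)/\epsilon$ and choose $\lambda_n\in H\ell_n/|\ell|+[1,2]$. Assign each dispatcher to a neighbor of largest weight. Let $x_m$ be the total rate assigned to $s_m$, and choose $\mu_m\in x_m+[1,2]$.

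Make these choices linearly independent over $\mathbb Q$, and realize each mean by a law on two consecutive integers. The instance is non-degenerate.

For $w'=v_{\min}w$, we have $G(w')\le\sum_mv_mx_m+2M$. Proposition 2 therefore gives $U_T^*\ge TG(w')-2MT-O(\sqrt T)$.

The arrivals of slot $t$ are independent of $\sigma(t)$ and of the tables $\varphi_t$. Hence the first term of (1), taken at $w'$, is at least $v_{\min}H\sum_t\mathbb E\Delta(\varphi_t,w,\ell)/|\ell|$. Since $H\le\Lambda\le H+2N$,

$$\frac{R_T(\pi)}{\Lambda T}\ge v_{\min}\cdot\frac1T\sum_t\frac{\mathbb E\Delta(\varphi_t,w,\ell)}{|\ell|}-\epsilon-O(T^{-1/2}).$$

The tables do not depend on the pair. Under either hypothesis, for each $T$ some pair thus makes the time average at least $\gamma$. As $\mathcal F$ is finite, one pair does so for infinitely many $T$. □

We next identify the constant. For $x\ge0$, let $V(x)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$. Set $V(x)=0$ for $x<0$. Conditioning on the first summand gives

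$$V(x)=1+\int_{x-1}^xV(y)\,dy,\qquad x\ge0.\tag{2}$$

On $[0,\infty)$, the function $V$ is continuous and strictly increasing, with $V(0)=1$. Away from the integers, $V'(x)=V(x)-V(x-1)$. Hence
$$V(1)=e,\qquad V(2)=e^2-e,\qquad V(3)=e^3-2e^2+e/2.$$
Wald's identity gives $2k<V(k)\le2k+2$.

From now on, $k=q-1$. For a finite set $P\subset[0,\infty)$, let $\lfloor w\rfloor_P$ be the largest element of $P\cup\{0\}$ that does not exceed $w$. For $\tau\in(0,1)$, define

$$P_\tau=\{V(\tau+i)/V(k):\ i=0,\dots,k-1\}.$$

*Lemma 1:* If $\tau$ is uniform, then $\mathbb E(w-\lfloor w\rfloor_{P_\tau})=\min\{w,1/V(k)\}$ for every $w\in[0,1]$.

*Proof:* If $w<1/V(k)$, the rounded value is zero. Otherwise, write $w=V(x)/V(k)$ with $x\in[0,k]$. The largest point $y\le x$ of $\tau+\mathbb Z$ is uniform on $(x-1,x]$, and the rounded value is $V(y)/V(k)$. Now apply (2). □

*Lemma 2:* There is a random variable $W\in[0,1]$ such that $\mathbb E(W-\lfloor W\rfloor_P)\ge1/V(k)$ for every $P$ with at most $k$ positive elements.

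The proof is in Appendix B-A. For $k=1$, these two lemmas are the minimax-regret pricing result of Bergemann and Schlag [6].

## IV. Regret Lower Bounds

### A. The Case of Fewer States Than Neighbors

*Theorem 1:* Suppose that $S(d)\le d-1$ for some $d\ge2$. Consider $M=3q(d-1)$ servers with arbitrary utilities, and one dispatcher for each set of $d$ servers. For every $(q,S)$-policy, some non-degenerate instance on this network has $\limsup_TR_T(\pi)/T>0$.

*Proof:* Let $\ell_n=1/N$, and let $w$ be a uniformly random permutation of $(1/M,\dots,M/M)$.

Fix $\varphi$ and $\sigma$. In each state, a dispatcher selects at most one neighbor with probability greater than $1/2$. Thus $u_n$ has a neighbor $b_n$ that it selects with probability at most $1/2$ in every state. If $b_n$ is its heaviest neighbor, then $X_n\ge1/(2M)$. Call $w$ *compatible* with $\sigma$ if this happens for no $n$.

We count compatible permutations by listing the servers in decreasing order of weight. If $Y$ is the set not yet listed, the next server must differ from $b_n$ for all $\mathcal S_n\subseteq Y$. At most $d-1$ members of $Y$ have this property, because any $d$ of them would form a set $\mathcal S_n$ and so include $b_n$. Hence at most $(d-1)^M$ permutations are compatible with $\sigma$.

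The number compatible with at least one $\sigma$ is at most
$$q^M(d-1)^M=(M/3)^M\le M!/2.$$
Therefore $\mathbb E\Delta(\varphi,w,\ell)\ge1/(4MN)$. Proposition 3(a), with a small enough $\epsilon$, completes the proof. □

### B. The Case of Small Memory

*Theorem 2:* If $S(d)=d^{o(1)}$, every $(q,S)$-policy with fixed tables has $\rho(\pi)\ge1/V(q-1)$.

*Proof:* There are three steps. The first treats one dispatcher whose neighbors all encode their weights in the same way. The second removes the dependence of the tables on server identities. The third constructs traffic under which every signal vector locally resembles a common encoding.

**The first step.** Fix integers $J\ge1$ and $B>q$. Servers will have *grades* $i\in\{0,\dots,J\}$ and weights $i/J$. For $0\le i\le j\le J$, set

$$D_j=\sum_{i=0}^jB^{j+1-i},\qquad\nu_j(i)=B^{j+1-i}/D_j.$$

A *channel* $\Gamma$ assigns to each grade $i$ a law $\Gamma(\cdot\mid i)$ on the $q$ symbols.

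Consider the following experiment. Draw $W$ from Lemma 2 and put $j=\lfloor JW\rfloor$. Independently for positions $l=1,\dots,D_j$, draw a grade $I_l\sim\nu_j$ and a symbol $\alpha_l\sim\Gamma(\cdot\mid I_l)$. A table $\psi_j$ with at most $S_0$ states selects a position. Its shortfall is

$$X=\max_lI_l/J-\max_z\sum_l\psi_j(l\mid z,\alpha_1,\dots,\alpha_{D_j})\,I_l/J.$$

*Lemma 3:* For every channel and all tables $\psi_0,\dots,\psi_J$,

$$\mathbb EX\ge\frac1{V(k)}-\frac3J-e^{-B}-\frac{2S_0+q(J+1)}B.$$

*Proof of Lemma 3:* We associate a threshold with each symbol. Discard symbols that no grade produces. For each remaining symbol $\alpha$, define the integer $\theta_\alpha\ge0$ by

$$B^{-\theta_\alpha-1}<\max_iB^{-i}\Gamma(\alpha\mid i)\le B^{-\theta_\alpha}.\tag{3}$$

Any maximizing grade in (3) is at most $\theta_\alpha$. Some symbol has $\Gamma(\alpha\mid0)\ge1/q>1/B$, and hence $\theta_\alpha=0$. Thus the set $P$ of values $(\theta_\alpha-1)^+/J$ has at most $k$ positive elements.

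Condition on $W$. The expected number of positions showing $\alpha$ is at most $(J+1)B^{j+1-\theta_\alpha}$. So, except with probability $q(J+1)/B$, every symbol shown has $\theta_\alpha\le j+1$.

Call position $l$ *exceptional* if $I_l\ge\theta_{\alpha_l}+2$. Given all the symbols, with $\alpha_l=\alpha$, this has probability

$$\frac{\sum_{i=\theta_\alpha+2}^jB^{-i}\Gamma(\alpha\mid i)}{\sum_{i=0}^jB^{-i}\Gamma(\alpha\mid i)}\le\frac2B.$$

Indeed, the numerator is at most $2B^{-\theta_\alpha-2}$. If it is nonzero, then $j>\theta_\alpha$, so the denominator includes the maximum in (3).

Each fixed state therefore selects an exceptional position with probability at most $2/B$. Bounding the maximum over states by their sum shows that exceptional positions contribute at most $2S_0/B$ to the expected selected weight.

A non-exceptional position whose symbol has $\theta_\alpha\le j+1$ has weight at most

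$$(\theta_\alpha-1)^+/J+2/J\le\lfloor W\rfloor_P+2/J.$$

On the other hand, grade $j$ is present with probability at least $1-e^{-B}$, and its weight is at least $W-1/J$. Subtracting these bounds and applying Lemma 2 proves the lemma. □

**The second step.** Fix a small $\epsilon>0$ and choose $J\ge3/\epsilon$. Since $B\le D_j\le2B^{J+1}$, we have $S_0:=\max_jS(D_j)=B^{o(1)}$ as $B\to\infty$. Choose $B$ so that Lemma 3 gives $\mathbb EX\ge1/V(k)-2\epsilon$. Put $D=D_J$, and choose an integer $h$ with $D(J+1)\sqrt{q/h}\le\epsilon$.

Take $M$ servers with distinct utilities in $[1-\epsilon,1]$. Include one dispatcher for every set of servers whose size is one of $D_0,\dots,D_J$. Given tables $\varphi$, color each such set by its table, with the neighbors listed by index and the entries rounded down to multiples of $\epsilon/D$. The number of colors does not depend on $M$.

Ramsey's theorem [7] says that for all $d,c,r$, every $c$-coloring of the $d$-subsets of a large enough finite set has an $r$-subset whose $d$-subsets share one color. We apply it once for each size, as in the order-invariance argument of Naor and Stockmeyer [8]. For $M$ large enough, independently of $\varphi$, this gives a set $Y$ of $(J+1)D^h$ servers within which the color depends only on the size.

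Let $\psi_j$ be the table of one dispatcher of degree $D_j$ inside $Y$. Replacing the table of any other such dispatcher by $\psi_j$ changes its shortfall by at most $\epsilon$.

**The third step.** Label the servers of $Y$, in increasing order of index, by the pairs
$$(x,i)\in\{1,\dots,D\}^h\times\{0,\dots,J\}$$
in lexicographic order. Give $(x,i)$ weight $i/J$, and give servers outside $Y$ weight zero. Let $\ell$ be the law of the following random dispatcher.

1. Draw $r$ uniformly from $\{0,\dots,h-1\}$, and a uniform word $y\in\{1,\dots,D\}^r$.
2. Independently draw $j$ and $I_1,\dots,I_{D_j}$ as in the first step.
3. For each $l\le D_j$, independently draw a uniform word $x_l$ of length $h$ that begins with $yl$.
4. Take the dispatcher with neighbors $(x_l,I_l)$, $l\le D_j$.

The $l$th neighbor of this dispatcher in index order is $(x_l,I_l)$.

Fix any signal vector $\sigma$. For a word $y$, let $\Gamma_y(\alpha\mid i)$ be the fraction of length-$h$ extensions $x$ of $y$ for which $(x,i)$ shows $\alpha$. We compare $\Gamma_{yl}$ with $\Gamma_y$ by a random-scale argument of the kind used in [9].

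Along the prefixes of a uniform word, $\Gamma_y(\alpha\mid i)$ is a martingale that ends in $\{0,1\}$. Its expected squared increments therefore sum to at most $\Gamma_\emptyset(\alpha\mid i)$. Summing over $i$ and $\alpha$, we get, for the random prefix $y$ above,

$$\mathbb E\sum_{l=1}^D\sum_{i,\alpha}\big(\Gamma_{yl}(\alpha\mid i)-\Gamma_y(\alpha\mid i)\big)^2\le\frac{D(J+1)}h.$$

By Cauchy–Schwarz, the corresponding expected sum of absolute differences is at most $D(J+1)\sqrt{q/h}\le\epsilon$.

Given $y$, $j$ and the grades, the dispatcher sees independent symbols with laws $\Gamma_{yl}(\cdot\mid I_l)$. They can thus be coupled to symbols drawn from the single channel $\Gamma_y$, with overall failure probability at most $\epsilon$. Since $y$ is independent of $W$ and the grades, Lemma 3 applies for each $y$. Hence

$$\sum_n\ell_nX_n(\varphi,w,\sigma)\ge\frac1{V(k)}-4\epsilon\qquad\text{for every }\sigma.$$

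The pair $(w,\ell)$ depends only on $Y$, so it belongs to a finite family. Proposition 3(b) gives $\rho(\pi)\ge(1-\epsilon)(1/V(k)-4\epsilon)-\epsilon$. Let $\epsilon\to0$. □

## V. Routing Policies

We now show that both lower bounds are tight. In both policies, a server compares its queue length with moving thresholds.

### A. The Dithered Priority-K Policy

Let $N_m(t)$ be the number of completions at $s_m$ before slot $t$. Let $\hat v_m(t)$ be the empirical utility plus $\sqrt{4\ln T/N_m(t)}$, clipped to $[0,1]$. Set $\hat v_m(t)=1$ if $N_m(t)=0$.

> **Algorithm 1: Dithered Priority-$K$.** Set $K=\lceil\sqrt T\rceil$. In each slot:
> 1. The servers draw a fresh uniform $\tau(t)\in(0,1)$ from their shared seed.
> 2. Server $s_m$ computes its bid $b_m(t)=\hat v_m(t)(1-Q_m(t)/K)^+$.
> 3. It signals the number of elements of $P_{\tau(t)}$ that are at most $b_m(t)$.
> 4. Each dispatcher sends its jobs to a neighbor with the largest signal, breaking ties by index.

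*Theorem 3:* Algorithm 1 is a $(q,1)$-policy with fixed tables. On every instance,

$$R_T\le\frac{\Lambda T}{V(q-1)}+O(\sqrt{T\log T}).$$

*Proof:* We use a drift-plus-penalty argument [10]. Define

$$w_m(t)=v_m(1-Q_m(t)/K)^+,\qquad\Psi(t)=\sum_mv_m\int_0^{Q_m(t)}(1-x/K)^+dx.$$

Then $0\le\Psi\le MK/2$. Since the integrand is $1/K$-Lipschitz,
$$\Psi(t+1)-\Psi(t)\ge\sum_mw_m(t)(A_m(t)-\tilde c_m(t))-O(1/K).$$

Service is unused only if $Q_m(t)<C$, and then $v_m-w_m(t)\le C/K$. Consequently,

$$\sum_mv_m\tilde c_m(t)+\Psi(t+1)-\Psi(t)\ge\sum_mw_m(t)A_m(t)+\sum_m(v_m-w_m(t))c_m(t)-O(1/K).\tag{4}$$

The server selected by $u_n$ has bid at least $\lfloor\bar b_n(t)\rfloor_{P_{\tau(t)}}$. Lemma 1 gives

$$\mathbb E\sum_mb_m(t)A_m(t)\ge\mathbb E\sum_n\lambda_n\bar b_n(t)-\Lambda/V(k).\tag{5}$$

By the sub-Gaussian bound and a union bound, with probability $1-O(1/T)$ every empirical mean of $j\le CT$ observations has error at most $\sqrt{4\ln T/j}$. On this event,

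$$0\le b_m(t)-w_m(t)\le\min\{1,4\sqrt{\ln T/N_m(t)}\}\cdot\mathbb 1\{Q_m(t)<K\}.$$

If the $j$th job sent to $s_m$ arrives when $Q_m(t)<K$, then $N_m(t)\ge j-K-NC$. Summing over jobs yields
$$\sum_{t,m}(b_m(t)-w_m(t))A_m(t)=O(K+\sqrt{T\log T}).$$
The complementary event contributes $O(1)$ in expectation. Summing (4) and using (5), we obtain

$$U_T\ge\mathbb E\sum_tG(w(t))-\frac{\Lambda T}{V(k)}-O\big(K+T/K+\sqrt{T\log T}\big).$$

Finally, $G(w(t))\ge U_T^*/T$ by Proposition 2. □

### B. The Sticky Priority-K Policy

Now each dispatcher remembers the last server it used, as in sticky routing [11] and the pointer policy of [2]. A server is *open* if it signals 1. Given $K$, set

$$n_0=\lceil\sqrt{K\ln T}\rceil,\qquad F=\lceil K^{1/3}\rceil,\qquad\Theta=\{i/F:\ i\in\mathbb Z,\ -F^2\le i\le2F\}.$$

> **Algorithm 2: Sticky Priority-$K$.**
> 1. For $m=1,\dots,M$ in turn, only $s_m$ is open for $n_0$ slots. It records the mean $\hat v_m$ of its first $n_0$ observations.
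> 2. Afterwards, $\theta(t)$ cycles through $\Theta$, one value per slot. Server $s_m$ is open if and only if $Q_m(t)\le K(\hat v_m-\theta(t))$.
> 3. Throughout, a dispatcher keeps its previous server if that server is open or no neighbor is open. Otherwise it moves to its lowest-indexed open neighbor. Its initial server is arbitrary.

Step 1 yields $n_0$ observations because arrivals and offered services are at least one.

*Theorem 4:* Algorithm 2 has fixed tables, $q=2$ and $S(d)=d$. If $K/\log T\to\infty$, its regret is $O(K)$ on every non-degenerate instance. In particular, it can achieve $O(\log T\log\log T)$ regret.

*Proof:* We show that each dispatcher tracks a nearly highest bid. We then show that the queues concentrate around a scaled dual optimum, following the approach of Huang and Neely [12] with an exponential drift bound as in [13]. All statements are for sufficiently large $T$.

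**The dual optimum.** By complementary slackness, every minimizer of $G$ over $w\le v$ has $w_m=v_m$ at unsaturated servers, and $w_m=\bar w_n$ whenever $x^*_{mn}>0$. By non-degeneracy, these equations determine a unique minimizer $w^*$, and each of its coordinates is one of the utilities. Since $G$ is convex and piecewise linear, some $\kappa>0$ satisfies

$$G(w)-G(w^*)\ge\kappa\|w-w^*\|_2\qquad\text{for all }w\le v.\tag{6}$$

Choose $\gamma\in(0,1)$ smaller than one third of every gap between utilities. Put

$$\eta=\min\{\gamma,\kappa\gamma/(8\Lambda)\},\qquad w(t)=v-Q(t)/K,\qquad Z(t)=K\|w(t)-w^*\|_2.$$

Also put $\bar Z=(\sqrt M+1)K$ and $t_0=Mn_0+|\Theta|=o(K)$.

Since $n_0/\log T\to\infty$, we have $\max_m|\hat v_m-v_m|\le\eta/4$ with probability $1-o(1/T)$. We condition on a history up to $t_0$ with this property. Note that $Z(t_0)\le\sqrt MK+o(K)$.

**Tracking.** Let $b_m(t)=\hat v_m-Q_m(t)/K$, so that $s_m$ is open exactly when $b_m(t)\ge\theta(t)$. A bid changes by at most $NC/K$ per slot. Put $\zeta=|\Theta|NC/K=o(1)$.

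Suppose that $t\ge t_0$ and $Z(t)\le\bar Z$. All bids at time $t$ then lie in $[-\sqrt M-2,2]$. For each $n$, one of the last $|\Theta|$ slots therefore had a threshold
$$\theta\in(\bar b_n(t)-\zeta-1/F,\ \bar b_n(t)-\zeta].$$
Some neighbor of $u_n$ was open in that slot, so $u_n$ used a server with bid at least $\theta$.

Every later move is from a closed server to an open one, and so raises the current bid. Thus the server $m$ used in slot $t$ has $b_m(t)\ge\bar b_n(t)-2\zeta-1/F$. It follows that

$$w_m(t)\ge\bar w_n(t)-\eta.\tag{7}$$

**Drift.** We have $Z(t)=\|Q(t)-K(v-w^*)\|_2$. Taking positive parts does not increase the distance to a nonnegative vector, so

$$Z(t+1)^2\le Z(t)^2+2K\langle w^*-w(t),A(t)-c(t)\rangle+O(1).$$

By (7), the conditional mean of the inner product is at most $G(w^*)-G(w(t))+\eta\Lambda$. If $\gamma K/2\le Z(t)\le\bar Z$, then (6) bounds the conditional drift of $Z^2$ by

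$$-2\kappa Z(t)+2\eta\Lambda K+O(1)\le-\kappa Z(t).$$

Since $z'-z\le(z'^2-z^2)/(2z)$ for $z>0$, the drift of $Z$ in this range is at most $-\kappa/2$. The increments of $Z$ are bounded by a constant. Hence, for a small constant $r>0$, the conditional mean of $e^{r(Z(t+1)-Z(t))}$ in this range is at most $1-r\kappa/4$.

Let $t^*$ be the first $t\ge t_0$ with $Z(t)>\bar Z$, and put $y_t=\mathbb E[e^{rZ(t)}\mathbb 1\{t\le t^*\}]$. Then $y_{t+1}\le(1-r\kappa/4)y_t+O(e^{r\gamma K/2})$, so

$$y_t\le(1-r\kappa/4)^{t-t_0}e^{rZ(t_0)}+O(e^{r\gamma K/2}).$$

This gives $\mathbb P(t^*=t)\le y_te^{-r\bar Z}=e^{-\Omega(K)}$. Put $t_1=t_0+4\bar Z/\kappa=O(K)$. For $t_1\le t\le T$, Markov's inequality now gives

$$\mathbb P(Z(t)>\gamma K)\le Te^{-\Omega(K)}=o(1/T).\tag{8}$$

**Regret.** If $T<t_1$, the bound is trivial. Otherwise, apply (1) with $w=w^*$. Consider a slot $t\ge t_1$ with $Z(t)\le\gamma K$.

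By (7), each selected server has $w_m^*\ge\bar w_n^*-3\gamma$, and hence $w_m^*=\bar w_n^*$. Every server with $w_m^*<v_m$ has $Q_m(t)\ge2\gamma K\ge C$, and wastes no service. Such a slot contributes nothing to the first two terms of (1).

Any other slot contributes $O(1)$, and by (8) there are $O(K)$ of them in expectation. Equation (8) also gives $\mathbb E\sum_mQ_m(T)=O(K)$. The event of inaccurate estimates contributes $o(1)$. Therefore $R_T\le TG(w^*)-U_T=O(K)$. □

Combining Theorems 1–4 gives the following characterization.

*Corollary 1:* Fix $q\ge2$.

1. Some $(q,S)$-policy has sublinear regret on every non-degenerate instance if and only if $S(d)\ge d$ for all $d$.
2. If $S(d)=d^{o(1)}$, the minimum loss among $(q,S)$-policies with fixed tables is exactly $1/V(q-1)$.

*Remark:* (i) The networks in Theorem 2 come from Ramsey's theorem and are very large. We do not claim that the constant is approached at moderate sizes. Theorem 1 needs only six servers when $q=d=2$. (ii) A priority order learned from observations, as in the upper-confidence policy of [1], counts as dispatcher state in Definition 1. The memoryless lower bounds do not directly cover that policy.

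## VI. Extension to Time-Varying Tables and Larger Memory

A constant loss per job persists when the tables use a clock and shared randomness, for any sublinear number of states.

*Theorem 5:* If $S(d)=o(d)$, every $(q,S)$-policy has $\rho(\pi)\ge1/(4q\ln2q)$. If $q=2$, then $\rho(\pi)\ge1/5$.

We replace Ramsey's theorem by the following form of the pinning argument of [14], [15]. It is proved in Appendix B-B.

*Lemma 4:* Fix $d,J,q$ and $\epsilon>0$. For all large $M$, the following holds. Let $I$ be uniform on $\{0,\dots,J\}^M$, let $\sigma\in\{0,\dots,q-1\}^M$ be any function of $I$, and let $n$ be an independent uniform ordered $d$-tuple of distinct servers. Then the law of $(n,I_n,\sigma_n)$ is within total variation $\epsilon$ of a mixture of *product experiments*. In a product experiment, $n$ is fixed, its grades are independent and uniform, and its symbols are drawn independently through channels $\Gamma_1,\dots,\Gamma_d$.

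*Proof of Theorem 5:* Fix $J\ge q$ and let $H_J=\sum_{0\le i'<i\le J}J/(i-i')$. Define a law $\nu$ on $\{0,\dots,J\}^d$ as follows. Choose a pair $i>i'$ with probability $J/(H_J(i-i'))$. Put grade $i$ at one uniform position and grade $i'$ at all others. Let $f=(J+1)^d\nu$ be its density with respect to the uniform law.

Take one dispatcher for each ordered $d$-tuple of distinct servers. Draw $I$ uniformly, and set $w_m=I_m/J$ and $\ell_n=f(I_n)/N$. Then $\mathbb E|\ell|=1$.

Fix tables $\varphi$, and let $\sigma(I)$ attain the minimum in $\Delta$. Then $\mathbb E\Delta=\mathbb E[f(I_n)X_n]$ for uniform $n$. Since $f$ is bounded independently of $M$, Lemma 4 reduces the problem, up to an arbitrarily small error, to a product experiment with grades drawn from $\nu$.

Fix such an experiment and a pair $i>i'$. Let $\mathbb P_l$ be the law of the symbols when position $l$ has grade $i$, and $\mathbb P_0$ their law when all grades are $i'$. Put $p_l=\max_z\varphi_n(l\mid z,\alpha_1,\dots,\alpha_d)$, so that $\sum_lp_l\le S(d)$. Under $\mathbb P_l$, the shortfall is $(1-p_l)(i-i')/J$.

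Let $\eta=\sqrt{S(d)/d}$ and $E_l=\{\Gamma_l(\alpha_l\mid i')\ge\eta\}$. On $E_l$, we have $\mathbb P_l\le\mathbb P_0/\eta$ pointwise. Hence

$$\frac1d\sum_l\mathbb E_l(1-p_l)\ge\frac1d\sum_l\mathbb P_l(E_l)-\frac{S(d)}{\eta d}\ge\frac1d\sum_{l,\alpha}\Gamma_l(\alpha\mid i)\Gamma_l(\alpha\mid i')-2\eta.$$

For each $l$, the sum $\sum_{i>i'}\sum_\alpha\Gamma_l(\alpha\mid i)\Gamma_l(\alpha\mid i')$ is the expected number of equal pairs among $J+1$ independent symbols. This number is always at least $J+1-q$.

In the expected shortfall, each pair $(i,i')$ has coefficient $1/H_J$, and there are at most $H_J$ pairs. The expected shortfall is therefore at least $(J+1-q)/H_J-2\eta$.

Choose $d$ large, then $M$ large, and take all utilities close to one. Proposition 3(a) gives $\rho(\pi)\ge(J+1-q)/H_J$. For $J=q=2$, we have $H_J=5$. For $J=2q-1$,
$$H_J=J(J+1)\sum_{r=2}^{J+1}\frac1r\le4q^2\ln2q.\qquad\square$$

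## VII. Conclusion

We determined the limits of routing by quantized server signals and rate-independent tables on non-degenerate bipartite networks. One state per neighbor is necessary for sublinear regret on all such networks, and it is sufficient for nearly logarithmic regret. For fixed tables with $d^{o(1)}$ states, the optimal worst-case loss is exactly $1/V(q-1)$.

Two questions remain open. The first is the exact loss for time-varying tables or $o(d)$ states, which for one-bit signals lies between $1/5$ and $1/e$. The second is how many servers are needed to approach the constant in Theorem 2.

## Appendix A: Regret Lower Bound of Generalized Priority-K

*Proof of Proposition 1:* Fix integers $L,B\ge2$ and a small $\epsilon>0$. All arrivals and services are deterministic.

- Servers $s_1,\dots,s_L$ have rate $B$. Servers $s_{L+1}$ and $s_{L+2}$ have rate $LB$.
- The utilities satisfy $1\ge v_1>\dots>v_{L+1}\ge1-\epsilon$ and $v_{L+2}=\epsilon$.
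- For $m\le L$, dispatcher $u_m$ has rate $B-1$ and neighbors $s_m$ and $s_{L+2}$.
- Dispatcher $u_0$ has rate $LB$ and neighbors $s_1,\dots,s_{L+1}$.

An optimal static solution sends the jobs of $u_m$ to $s_m$. It sends one job of $u_0$ per slot to each of $s_1,\dots,s_L$, and the rest to $s_{L+1}$. Thus the instance is non-degenerate, and $U_T^*\ge(1-\epsilon)\Lambda T$ with $\Lambda=L(2B-1)$.

Under Generalized Priority-$K$, the last two queues are always empty. A queue $Q_m$ with $m\le L$ can rise above $K$ only when it receives the batch of $u_0$. It then holds fewer than $K+LB$ jobs, and stays above $K$ for at most $L$ slots.

Dispatcher $u_0$ uses $s_{L+1}$ only when all $L$ of these queues exceed $K$. This requires that it used one of them in each of the preceding $L$ slots. So it uses $s_{L+1}$ in at most $T/(L+1)$ slots, and

$$U_T\le TLB\Big(1+\frac1{L+1}+\epsilon\Big).$$

Let $L,B\to\infty$ and $\epsilon\to0$. □

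## Appendix B: Additional Proofs

### A. Proof of Lemma 2

Define $W\in[1/V(k),1]$ by

$$\mathbb P\big(W\ge V(x)/V(k)\big)=V(k-x)/V(k),\qquad0\le x\le k.$$

We show that every $P_\tau$ maximizes $\mathbb E\lfloor W\rfloor_P$. Averaging over $\tau$ and applying Lemma 1 then proves the claim.

We may raise positive elements of $P$ below $1/V(k)$ to that value, delete elements above one, and add elements. None of these changes decreases $\lfloor W\rfloor_P$. So assume that $P=\{V(x_i)/V(k)\}$ with $0\le x_1\le\dots\le x_k\le k$. For any $x_0<0$,

$$V(k)^2\,\mathbb E\lfloor W\rfloor_P=\sum_{i=1}^kh(x_{i-1},x_i),\qquad h(x,y)=(V(y)-V(x))V(k-y).$$

Let $\Phi(x)=\int_{[0,x]}V(k-1-s)\,dV(s)$, where $dV$ includes the unit atom at zero and $\Phi(x)=0$ for $x<0$. For $y\in[0,k]$ and $x\le y$,

$$h(x,y)+\Phi(x)=V(y)V(k-y)+\int_{[0,x]}\big[V(k-1-s)-V(k-y)\big]\,dV(s).$$

The integrand is nonnegative for $s\le y-1$ and nonpositive afterwards. The expression is therefore maximized at $x=y-1$. Equivalently,

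$$h(x,y)\le\Phi(y)-\Phi(x)+g(y),\tag{9}$$

with equality at $x=y-1$, where

$$g(y)=\int_{(y-1,y]}\big[V(k-y)-V(k-1-s)\big]\,dV(s).$$

The function $g$ is continuous on $[0,k]$. The only atom leaves the interval of integration at $y=1$, where its integrand vanishes. Away from the integers, (2) gives

$$g'(y)=V'(y)\big[V(k-y)-V(k-1-y)\big]-V'(k-y)\big[V(y)-V(y-1)\big]=0.$$

So $g$ is constant. Summing (9) gives $\sum_ih(x_{i-1},x_i)\le\Phi(k)+kg(0)$. Equality holds for $x_i=\tau+i-1$, $0\le i\le k$, because $\Phi$ is constant on $[k-1,k]$. □

### B. Proof of Lemma 4

Let $\Omega=(m_1,\dots,m_M)$ be a uniform ordering of the servers, independent of $I$. Put $Y_a=(I_{m_a},\sigma_{m_a})$ and $L=\ln(q(J+1))$. Define the conditional entropies

$$h_r=\mathsf H(Y_{r+1}\mid\Omega,Y_1,\dots,Y_r)\in[0,L].$$

By symmetry, replacing $Y_{r+1}$ by any $Y_b$ with $b>r$ leaves $h_r$ unchanged. Hence $h_r$ is nonincreasing. Given an integer $B$ and $M>Bd$, some $r\in\{0,d,\dots,(B-1)d\}$ has $h_r-h_{r+d}\le L/B$.

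Let $\Xi=(\Omega,Y_1,\dots,Y_r)$ and $n=(m_{r+1},\dots,m_{r+d})$. Then $n$ is uniform and independent of $I$. Given $\Xi$, let $\Gamma_l$ be the conditional law of the symbol at $m_{r+l}$ given its grade, chosen arbitrarily where undefined. These channels define a product experiment.

The expected relative entropy of the true conditional law with respect to this experiment is

$$\sum_{l=0}^{d-1}(h_r-h_{r+l})+\sum_{l=1}^d\big[\ln(J+1)-\mathsf H(I_{m_{r+l}}\mid\Xi)\big].$$

The first sum is at most $dL/B$.

Given $\Omega$, the last $M-r$ grades are independent and uniform. Their mutual informations with $(Y_1,\dots,Y_r)$ therefore sum to at most $rL$. By symmetry, each term in the second sum is at most $rL/(M-r)$.

The total is at most $dL/B+Bd^2L/(M-Bd)$. Choosing $B$ and then $M$ large makes it arbitrarily small, uniformly in $\sigma(\cdot)$. Pinsker's inequality completes the proof. □
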